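# Selecting the Best Policy in a Few Waves: Sample Sizes for Sparse Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker must choose among $K=R^M$ bundles of $M$ interventions with $R$ dosages each, and has time for $r$ waves of experimentation. At most $s=K^{1/\theta}$ marginal dosage effects are nonzero. We assume that noise is Gaussian and that these effects are bounded away from zero, including in the sub-experiments that hold some interventions at full dosage. We study the worst-case sample size as $R$ grows with $M$ fixed. Up to constants and a logarithm, one wave takes $K$ units and two waves take $\min_j(R^j+s^{M/j})$. For every $r$, an explicit design uses $Rs^{\theta^{1/r}}$ units, and every design needs $s^{e}$, where $eF_r(e)=\theta$ and $F_r$ is the $r$th Fibonacci polynomial. When $e\ge4$, a non-constructive design shows that $e$ is the exact exponent in the limit of many interventions. Without the condition on sub-experiments, no number of waves improves on order $K$.

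## 1. Introduction

A government that pilots a program has to decide which interventions to combine and how much of each to provide. With $M$ interventions and $R$ dosages of each, there are $K=R^M$ candidate policies. The pilot also has a deadline. A wave of fieldwork may take a season or a school year, so the practical choice is between one wave and a few.

Banerjee et al. (2021) develop treatment variant aggregation (TVA) for the case of one wave. They write a policy's effect as a sum of marginal effects over the Hasse diagram of dosages, assume that the nonzero marginals are not small, and use the zeros to pool variants. Their design tries every policy, and their guarantees need a sample that grows faster than $K^2$. They regard iterated experimentation as an ideal that time often rules out, and they note the lack of guidance on design. This raises a basic question: how many units does it take to select the best policy when $r$ waves are available?

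We study the worst case over responses with at most $s=K^{1/\theta}$ nonzero marginals, as the dosage grid becomes fine. A lower bound on the nonzero marginals does not by itself make waves useful: order $K$ units remain necessary. We therefore require the same bound to hold when some arms are fixed at full dosage. Under this condition, and omitting the noise level, constants and logarithms, we obtain three results.

First, one wave takes $K$ units, while two waves take $\min_j(R^j+s^{M/j})$. To fix ideas, take four arms and $s=R$. A second wave reduces the necessary and sufficient sample from $R^4$ to $R^2$.

Second, $r$ waves take roughly the $r$th root of the exponent $\theta$. A simple design uses $Rs^{\theta^{1/r}}$ units, and every design needs $s^{e_r}$, where $e_r$ is defined by the Fibonacci polynomials:

| Waves | 1 | 2 | 3 | 4 | $r$ |
|---|---|---|---|---|---|
| $e_r$ solves | $e=\theta$ | $e^2=\theta$ | $e^3+e=\theta$ | $e^4+2e^2=\theta$ | $eF_r(e)=\theta$ |

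Third, whenever $e_r\ge4$, the Fibonacci exponent is exact in the limit of many arms. This is the main result. The design that attains it tests a thin random sample of high-order interactions and uses the sample to predict where the untested ones lie.

The closest technical work concerns sparse Möbius transforms on the Boolean cube. Wendler et al. (2021) and Erginbas et al. (2026) recover such transforms from noiseless adaptive queries under non-cancellation conditions, of which our assumption is a quantitative variant. The latter use $O(d^2\log n)$ rounds for degree $d$ in $n$ variables. Kang et al. (2024) use one round, for randomly located coefficients. To our knowledge, the trade-off between rounds and sample size for arbitrary supports on a dosage grid has not been determined before.

In experimental design, Kasy and Sautmann (2021) study policy choice in waves without factorial structure, and Venkateswaran et al. (2024) study pooling in a given factorial data set. Wen et al. (2026) give a two-stage design for low-rank responses. Peng and Yang (2026) find an iterated-logarithm trade-off in a sparse additive model. With interactions, we find that an extra wave can change the sample size by a power.

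Several of our tools are borrowed. The simple design generates candidates as in the Apriori algorithm (Agrawal and Srikant, 1994), and its last wave follows Kiefer and Wolfowitz (1960). Hiding layers from successive rounds goes back to Karp, Upfal and Wigderson (1988); see also Balkanski, Hanguir and Wang (2022) and Prabhu and Woodruff (2024). An $r$th-root upper bound for a different query model appears in arXiv:2612.13902. The sharp upper bound treats Kolmogorov complexity as an entropy (Hammer et al., 2000). It also conditions on some coordinates to make others nearly independent, as in Barak, Raghavendra and Steurer (2011).

## 2. Treatment Variant Aggregation in Waves

### 2.1. Overview and Setup

We work within one treatment profile, in which $M\ge2$ arms are active, each at a dosage in $[R]=\{1,\dots,R\}$. A unit assigned to policy $x\in[R]^M$ has outcome $\beta(x)+\epsilon$, with independent $N(0,\sigma^2)$ errors. The marginal effects $\alpha$ are defined by

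$$\beta(x)=\sum_{a\le x}\alpha_a,$$

where the order is coordinatewise. Their support $S$ determines the TVA pooling.

For a set of arms $J$, write $a_J$ for the restriction of $a$ to $J$, and let $S_J=\{a_J:a\in S\}$. If the arms outside $J$ are held at dosage $R$, the marginal effects in the remaining sub-experiment are

$$\alpha^J_b=\sum_{a:\,a_J=b}\alpha_a=\sum_{z\in\{0,1\}^J}(-1)^{|z|}\,\beta(b-z,R,\dots,R),\qquad b\in[R]^J. \tag{2.1}$$

Terms with a zero dosage are omitted from the last sum.

**Assumption 1** (Sparsity). $|S|\le s$, where $s=K^{1/\theta}$ and $\theta>1$.

**Assumption 2** (No masking). $|\alpha^J_b|\ge c>0$ for every nonempty $J$ and every $b\in S_J$.

The case $J=[M]$ is the minimal effect size assumption of Banerjee et al. The other cases say that marginals do not cancel when they are added together in a sub-experiment. They follow from the case $J=[M]$ if the marginals share a sign. On any support, they hold for some $c>0$ for Lebesgue-almost every choice of effects.

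An *$r$-wave experiment* makes all the assignments of a wave before seeing any of that wave's outcomes. It may randomize and use earlier outcomes, and it knows $s,c,\sigma$. It ends by recommending a policy $\hat x$, which is *acceptable* if $\beta(\hat x)>\max_x\beta(x)-c$.

Let $N_r$ be the least $n$ for which some $r$-wave experiment never uses more than $n$ units and, for every $\beta$ satisfying Assumptions 1 and 2, recommends an acceptable policy with probability at least $0.9$.

Put $\nu=1+\sigma^2/c^2$. We hold $M,r,\theta$ fixed and write $A\lesssim B$ if $A\le CB$ for all large $R$. The constant $C$ and the threshold for $R$ depend only on $M,r,\theta$. We write $\log$ for the base-2 logarithm. Proofs are collected in Appendix A.

### 2.2. Searching for the Support

Let $n_0=\lceil 2^{2M+5}(\sigma^2/c^2)\ln(2K^3)\rceil$, so that $n_0\lesssim\nu\log R$. To *test* a pair $(J,b)$, assign $n_0$ new units to each policy in (2.1). Declare $b\in S_J$ if the estimated contrast exceeds $c/2$ in absolute value. Under Assumption 2, a Gaussian tail bound shows that the test errs with probability at most $K^{-3}$.

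**Algorithm 1.** Choose depths $1\le j_1\le\dots\le j_r=M$.

1. The candidates for wave 1 are all pairs $(J,b)$ with $|J|=j_1$.
2. In wave $i<r$, test every candidate. Abort if some $J$ has more than $s$ positive tests.
3. The candidates for wave $i+1$ are the pairs $(J,b)$ with $|J|=j_{i+1}$ whose restrictions to $j_i$ arms all tested positive.
4. In wave $r$, apply the design of Lemma 1 below to the list of candidates.

### 2.3. The Effect of the Best Policy

The last wave needs only a short list that contains the support.

**Lemma 1.** *Given a list of $d$ policies containing $S$, one wave of $2dn_0$ units yields unbiased normal estimates $\hat\beta(x)$ with variance at most $\sigma^2/n_0$, for every $x\in[R]^M$.*

**Proposition 2.1.** *Under Assumptions 1 and 2, Algorithm 1 uses*

$$\lesssim\ \nu\Big(R^{j_1}+\sum_{i=2}^r s^{j_i/j_{i-1}}\Big)\log R$$

*units. With probability tending to one, uniformly in $\beta$, it recovers $S$ and estimates every $\beta(x)$ to within $c/2^{M+2}$. In particular,*

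$$N_r\lesssim\nu\,R\,s^{\theta^{1/r}}\log R.$$

The error bound holds for all policies at once. It therefore covers the selected policy without a further adjustment for the winner's curse studied by Andrews, Kitagawa and McCloskey (2024).

## 3. The Value of a Wave

Define the Fibonacci polynomials by $F_0=0$, $F_1=1$ and $F_{k+1}(z)=zF_k(z)+F_{k-1}(z)$. Let $e_r$ be the unique positive solution of

$$e\,F_r(e)=\theta.$$

With $t=\theta^{1/r}$, we have $t-1/t\le e_r\le t$. Indeed, $F_r(z)\ge z^{r-1}$, and $F_r(t-1/t)\le t^{r-1}$ by induction.

### 3.1. A Lower Bound for Every Design

**Proposition 3.1.** *Under Assumptions 1 and 2, $N_r\gtrsim\nu\,s^{e_r}$ for every fixed $M\ge2$, $r\ge1$ and $\theta>1$.*

The proof hides the best policy behind nested layers of decoys. Layer $i$ retains $s^{\eta_i}$ random dosages of each arm. It has an interaction for every combination of these dosages on at most $1/\eta_i$ arms, which is as much as sparsity permits.

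In wave $i$ the experimenter knows at best layer $i-1$. To see past layer $i$, she must try a policy with more than $1/\eta_i$ dosages from layer $i+1$. Each attempt succeeds with probability at most about $s^{-(\eta_{i-1}-\eta_{i+1})/\eta_i}$. Setting this equal to $s^{-e}$ in every wave gives the recurrence $\eta_{i-1}=e\eta_i+\eta_{i+1}$.

### 3.2. One and Two Waves

For one and two waves, the bounds match for every $M$ and $\theta$.

**Proposition 3.2.** *Under Assumptions 1 and 2, with $n^*=\min_{1\le j\le M}\max\{R^j,s^{M/j}\}$,*

$$\nu K\lesssim N_1\lesssim\nu K\log R,\qquad \nu n^*\lesssim N_2\lesssim\nu n^*\log R.$$

### 3.3. Three or More Waves

Since $R=s^{\theta/M}$, Propositions 2.1 and 3.1 place the exponent of $N_r/\nu$ between $e_r$ and $\theta^{1/r}+\theta/M$. For $r\ge3$, a gap remains as $M$ grows. Our main result closes it when $e_r\ge4$.

**Proposition 3.3.** *Under Assumptions 1 and 2, let $r\ge3$ and $e_r\ge4$. For every $\varepsilon>0$ there is $M_0(r,\theta,\varepsilon)$ such that, for each $M\ge M_0$ and all large $R$,*

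$$\nu\,s^{e_r}\ \lesssim\ N_r\ \le\ \nu\,s^{e_r+\varepsilon}.$$

Algorithm 1 tests exhaustively at a depth it can afford. The better design also tests a random fraction of the candidates at greater depths. If much uncertainty is going to survive the next wave, the true interactions must nearly fill a large product set. Such a set is visible in a thin sample, so it can be located one wave early.

### 3.4. The Role of Masking

**Proposition 3.4.** *If Assumption 2 is imposed only for $J=[M]$, then selecting an acceptable policy under Assumption 1 requires $\gtrsim\nu K$ units, whatever the number of waves.*

**Remark 1.** The full TVA model has $2^M$ treatment profiles with separate marginal effects. Our upper bounds carry over by treating the profiles in parallel, padding smaller ones with inert arms. The lower bounds carry over by using the profile in which all arms are active.

## 4. Conclusion

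In the worst case, sparse marginal effects do not reduce the sample that a one-wave experiment needs to select a policy. If the effects do not mask one another, sparsity reduces the sample by a power once waves can be combined. A budget of order $\nu s^B$ requires at least $\log\theta/\log(B+1)$ waves, while $\lceil\log\theta\rceil$ waves suffice for a budget of order $\nu Rs^2\log R$.

These are worst-case results for fine dosage grids. Their constants grow exponentially in $M$, and they make no numerical recommendation for a design as small as the 75 policies of Banerjee et al. The design behind Proposition 3.3 is an existence proof and is not computable as written. Finding a practical version remains open, as does the exact exponent when $r\ge3$ and $e_r<4$.

## Appendix A. Proofs

Every design below makes at most $K^2$ tests for large $R$. With probability at least $1-1/K$, it therefore coincides with a run in which all tests are correct. We analyze that run.

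### A.1. The explicit design

**Proof of Lemma 1.** Let $\varphi(x)\in\{0,1\}^d$ have entries $1\{a\le x\}$, for $a$ in the list. These vectors span $\mathbb R^d$, since those with $x$ in the list form a unit triangular matrix after ordering. Choose $x_1,\dots,x_{2d}$, with repetition allowed, to maximize the determinant of $G=\sum_k\varphi(x_k)\varphi(x_k)^\top$.

Fix $x$, and put $g=\varphi(x)^\top G^{-1}\varphi(x)$ and $G'=G+\varphi(x)\varphi(x)^\top$. Then $\det G'=(1+g)\det G$. Deleting one of the $2d+1$ points multiplies $\det G'$ by one minus that point's leverage, and the leverages sum to $d$. Each resulting determinant is at most $\det G$. Summing gives $(d+1)(1+g)\le2d+1$, so $g<1$.

Assign $n_0$ units to each $x_k$ and run least squares on $\varphi$. The model is correctly specified, and the fitted value at $x$ has variance $\sigma^2g/n_0$. ∎

**Proof of Proposition 2.1.** By induction, the candidates in wave $i$ include $S_J$ for every $J$ of size $j_i$. We count them with Shearer's form of the Loomis–Whitney inequality (Chung et al., 1986). If $Y\subseteq[R]^J$, $|J|=j'$, and $Y_I$ is the projection of $Y$ on $I$, then

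$$|Y|^{\binom{j'-1}{j-1}}\le\prod_{I\subseteq J,\ |I|=j}|Y_I|.$$

Hence each $J$ has at most $s^{j_i/j_{i-1}}$ candidates in wave $i\ge2$. This gives the stated cost.

Lemma 1 and a union bound give $\max_x|\hat\beta(x)-\beta(x)|\le c/2^{M+2}$ with probability at least $1-K^{-2}$. The maximizer of $\hat\beta$ is then acceptable. By (2.1), every marginal is estimated to within $c/4$, so thresholding at $c/2$ recovers $S$.

Finally, take $t=\theta^{1/r}$ and $j_i=\lceil M/t^{r-i}\rceil$. Then $R^{j_1}\le Rs^t$. Also $j_{i+1}\le tj_i+1$ and $s^{1/j_i}\le R$, so $s^{j_{i+1}/j_i}\le Rs^t$. ∎

### A.2. Lower bounds

**Lemma A.1.** *Let $A_1,\dots,A_r$ be random objects. Let $\beta^{(i)}$ be a response determined by $A_1,\dots,A_i$, and let $\beta^+,\beta^-$ be responses determined by all of them. Suppose that all these responses are bounded in absolute value by $\Delta$, that no policy is acceptable for both $\beta^+$ and $\beta^-$, and that*

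$$\Pr\big(\beta^\pm(x)\ne\beta^{(i)}(x)\mid A_1,\dots,A_{i-1}\big)\le q\quad\text{for all }i,x.$$

*An $r$-wave experiment that succeeds with probability $0.9$ on every realization of $\beta^\pm$ needs $n\ge\max\{0.4,\ 0.16\,\sigma^2/\Delta^2\}/q$ units.*

**Proof.** Let $Q$ be the joint law of the $A_i$, the data and the recommendation when the outcomes in wave $i$ are generated from $\beta^{(i)}$. Let $P^\pm$ be the laws when all outcomes are generated from $\beta^\pm$.

Under $Q$, the assignments in wave $i$ are independent of $A_i,\dots,A_r$ given $A_1,\dots,A_{i-1}$. So the expected number of units at which the generating response differs from $\beta^\pm$ is at most $nq$. Coupling the errors gives $\mathrm{TV}(Q,P^\pm)\le nq$. The chain rule gives $\mathrm{KL}(Q\|P^\pm)\le2nq\Delta^2/\sigma^2$, so Pinsker's inequality gives $\mathrm{TV}(Q,P^\pm)\le(\Delta/\sigma)\sqrt{nq}$.

The two success events are disjoint, so one has $Q$-probability at most $1/2$. The corresponding total variation distance is at least $0.4$. ∎

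**The construction.** Put $s_0=s/3^M$ and $D=\lfloor(R-1)/2\rfloor$. Take $R$ large enough that $s_0\ge1$ and $D\ge R/3$. Choose integers

$$D=h_0\ge h_1\ge\dots\ge h_r=1,\qquad 0\le j_1\le\dots\le j_r=M-1,\qquad h_i^{j_i}\le s_0\quad(i\ge1).$$

For each arm $l$ let $A_0^l=\{2,4,\dots,2D\}$. Independently across arms, let $A_i^l$ be a uniformly random subset of $A_{i-1}^l$ of size $h_i$. Write $A_i=(A_i^l)_l$, and let $x^*$ be the single policy in $\prod_lA_r^l$.

Let $\mathcal C_i$ consist of the pairs $(J,b)$ such that $|J|\le j_k$ and $b\in\prod_{l\in J}A_k^l$ for some $1\le k\le i$. It includes the empty pair. Define

$$\beta^{(i)}(x)=c\sum_{(J,b)\in\mathcal C_i}1\{x_J=b\},$$

$$\beta^+=\beta^{(r)}+c\,1\{x=x^*\},\qquad\beta^-=\beta^{(r)}-2^Mc\,1\{x=x^*\}.$$

The response $\beta^{(r)}$ lies between $c$ and $(2^M-1)c$ and takes the larger value at $x^*$. Thus $x^*$ is the only acceptable policy for $\beta^+$, and it is unacceptable for $\beta^-$. We may take $\Delta=2^Mc$.

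We next check the assumptions. The function $1\{x_J=b\}$ has marginals $\pm1$ at the $2^{|J|}$ points $a$ with $a_l\in\{b_l,b_l+1\}$ on $J$ and $a_l=1$ off $J$. These sets of points are disjoint for distinct pairs. Since the $A_k^l$ are nested, each $J$ occurs in at most $s_0$ pairs. So $\beta^\pm$ has at most $3^Ms_0=s$ nonzero marginals, which is Assumption 1.

Holding the arms outside a set $I$ at dosage $R>2D$ removes exactly the terms with $J\not\subseteq I$. If $a$ is a support point of the term $(J,b)$, then $a_I$ is a support point of the term $(J\cap I,b_{J\cap I})$ in that sub-experiment. The pairs are closed under restriction, so this term is present, with a coefficient of absolute value at least $c$. This is Assumption 2.

Suppose that $i<r$ and $\beta^\pm(x)\ne\beta^{(i)}(x)$. Then $x$ matches a term outside $\mathcal C_i$, so $x_l\in A_{i+1}^l$ for at least $j_i+1$ arms. For $i=r$, a difference requires $x=x^*$. Lemma A.1 therefore gives $N_r\gtrsim\nu/q$, where

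$$q=\max\Big\{h_{r-1}^{-M},\ \max_{1\le i<r}2^M\big(h_{i+1}/h_{i-1}\big)^{j_i+1}\Big\}.\tag{A.1}$$

**Proof of Proposition 3.1.** Write $e=e_r$, and first suppose that $e>1$. Put $\eta_i=eF_{r-i}(e)/M$. This sequence is decreasing and satisfies

$$\eta_0=\theta/M,\qquad\eta_{r-1}=e/M,\qquad\eta_r=0,\qquad\eta_{i-1}-\eta_{i+1}=e\eta_i.$$

For $1\le i<r$ take $h_i=\lfloor s_0^{\eta_i}\rfloor$ and $j_i=\lfloor1/\eta_i\rfloor$. These choices are admissible, because $s_0^{\eta_0}\le R/3\le D$ and $\lfloor M/e\rfloor\le M-1$.

We have $h_{i+1}/h_{i-1}\le2s_0^{-e\eta_i}$ and $1/\eta_i\le j_i+1\le M$. Also $h_{r-1}^{-M}\le2^Ms_0^{-e}$. So (A.1) gives $q\le4^Ms_0^{-e}$, as required.

If $e\le1$, fix $\lfloor s_0^{1/M}\rfloor$ dosages from $A_0^l$ in each arm. Let every $\mathcal C_i$ consist of all pairs on these dosages with $|J|<M$. Let $x^*$ be uniform on their product, drawn at stage $r$. The same verifications apply with $q\lesssim1/s$, so $N_r\gtrsim\nu s\ge\nu s^e$. ∎

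**Proof of Proposition 3.2.** The upper bounds follow from Proposition 2.1. The lower bound for $N_1$ is Proposition 3.1 with $e_1=\theta$.

For $N_2$, let $j\ge0$ be the largest integer with $R^j<n^*$. Since $n^*\le K$, we have $j\le M-1$. Moreover $R^{j+1}\ge n^*$, and $s^{M/j}\ge n^*$ if $j\ge1$. Take $j_1=j$ and $h_1=\min\{D,\lfloor s_0^{1/j}\rfloor\}$, with $h_1=D$ if $j=0$. Then (A.1) gives $q\lesssim1/n^*$. ∎

**Proof of Proposition 3.4.** Apply Lemma A.1 with every $\beta^{(i)}=0$ and $\beta^\pm=\pm c\,1\{x=x^*\}$. Here $x^*$ is uniform on $\{2,4,\dots,2D\}^M$ and is drawn at the last stage. There are $2^M\le s$ nonzero marginals, each equal to $\pm c$, and $q=D^{-M}$. ∎

### A.3. The sharp upper bound

We need two lemmas. The first shows that thin samples can cover the parts of an unknown set that are concentrated in product sets. A *box* is a set $\prod_{l\in J}B_l$ with arbitrary $B_l\subseteq[R]$. A *$\pi$-sample* includes each point independently with probability $\pi$.

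**Lemma A.2.** *Let $T\subseteq\Omega\subseteq[R]^J$ with $|T|\le s$, and let $V,m\ge1$ and $\pi m\ge R^3$. Suppose that membership in $T$ is observed on $M$ independent $\pi$-samples of $\Omega$. For large $R$, one can compute a set $\widehat T$ such that, with probability at least $1-\exp(-R)$,*

$$|\widehat T|\le4Vs/m,\qquad|(B\cap T)\setminus\widehat T|\le2\cdot9^Mm\quad\text{for every box }B\text{ with }|B|\le V.$$

**Proof.** Consider only boxes of size at most $V$. There are at most $2^{MR}$ of them. Put $m_k=9^km$ and $p_k=s/(mR^k)$.

We build $\widehat T$ as a union of boxes, using one sample at each step. Let $T_k$ be the part of $T$ that is uncovered after $k$ steps. We maintain

$$\Big|T_k\cap\bigcup\mathcal F\Big|\le m_k(|\mathcal F|+p_k)\quad\text{for every family }\mathcal F\text{ of boxes}.\tag{A.2}$$

This holds for $k=0$, since $mp_0=s$.

Condition on the first $k$ samples, and let $|W|_\pi$ count the points of $W$ in the next sample. For a fixed set $W$, Chernoff's bound shows that each of the inequalities

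$$\tfrac12\pi|W|-L\le|W|_\pi\le2\pi|W|+L$$

fails with probability at most $\exp(-L)$. Apply this to all sets $W=(T_k\cap\bigcup\mathcal F)\setminus\bigcup\mathcal G$, with $\mathcal F$ nonempty and $L=2MR(|\mathcal F|+|\mathcal G|)$. There are at most $(w+1)2^{MRw}$ pairs of families of total size $w$. So all the inequalities hold except with probability $\exp(-R)/M$.

While some box contains at least $4\pi m_k$ sampled points of $T$ that are not yet covered, add it to the cover. Let $\mathcal G$ be the family added in this step. The upper inequality and (A.2) give

$$4\pi m_k|\mathcal G|\le2\pi m_k(|\mathcal G|+p_k)+2MR|\mathcal G|.$$

Since $2MR\le\pi m_k$, it follows that $|\mathcal G|\le2p_k$. For any $\mathcal F$, the stopping rule and the lower inequality now give

$$\Big|T_{k+1}\cap\bigcup\mathcal F\Big|\le8m_k|\mathcal F|+\frac{4MR}{\pi}(|\mathcal F|+2p_k)\le m_{k+1}(|\mathcal F|+p_{k+1}),$$

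where we used $1/\pi\le m/R^3$. This is (A.2) for $k+1$.

After $M$ steps we have $p_M\le1$, and at most $\sum_k2p_k\le4s/m$ boxes have been added. ∎

The second lemma extracts the Fibonacci recurrence. In its application, $g_i(v)$ measures the uncertainty after wave $i$ about a fraction $v$ of the coordinates of a support point.

**Lemma A.3.** *Let $e\ge4$. Let $g_0,\dots,g_{r-1}$ be continuous, concave, nondecreasing functions on $[0,1]$ that vanish at $0$, with $g_{r-1}(1)\ge e$. Assume the following.*

*(A) For $1\le i\le r-1$, if $g_i(v)\ge1$ then $g_{i-1}(v)\ge e$.*

*(B) For $1\le i\le r-2$ and $u,v>0$ with $u+v\le1$, put*

$$Y=g_{i+1}(u+v)-g_{i+1}(u),\qquad X=\frac vu\,g_{i+1}(u)-Y.$$

*If $1+X\le g_i(v)\le e$, then $g_{i-1}(v)\ge e+Y$.*

*Then $g_0(w)\ge eF_r(e)\,w$ for some $w\in(0,1]$.*

**Proof.** We construct $w_r=1,w_{r-1},\dots,w_1>0$ with $w_i\le w_{i+1}/2$. Put $\zeta_r=\xi_r=0$. Once $w_{i+1}$ is chosen, write the average slopes of $g_i$ on the two halves of $[0,w_{i+1}]$ as $\zeta_i+\xi_i$ and $\zeta_i-\xi_i$. Thus $\zeta_i=g_i(w_{i+1})/w_{i+1}$ and $0\le\xi_i\le\zeta_i$. We maintain

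$$\zeta_i\ge e/w_{i+1},\qquad\xi_{i+1}\le1/w_{i+1},\tag{A.3}$$

which holds for $i=r-1$.

Suppose that (A.3) holds for some $i\ge1$, and put $\lambda_i=\zeta_i+\xi_i-2\xi_{i+1}$. Since $e\ge4$, we have $\lambda_i\ge\xi_i+2/w_{i+1}$. At $v=1/\lambda_i\le w_{i+1}/2$, concavity gives $g_i(v)-2\xi_{i+1}v\ge1$. By continuity, there is $w_i\in(0,1/\lambda_i]$ with

$$g_i(w_i)=1+2\xi_{i+1}w_i\le2.$$

If $i=r-1$, apply (A) at $v=w_i$. Otherwise apply (B) with $u=w_{i+2}/2$ and $v=w_i\le u$. Concavity gives $Y\ge(\zeta_{i+1}-\xi_{i+1})v$ and hence $X\le2\xi_{i+1}v$, so the hypothesis of (B) holds. In both cases,

$$\zeta_{i-1}\ge e/w_i+\zeta_{i+1}-\xi_{i+1}.$$

Together with $\xi_i\le\lambda_i\le1/w_i$, this proves (A.3) for $i-1$. It also gives

$$\zeta_{i-1}\ge e\zeta_i+\zeta_{i+1}+e\xi_i-(2e+1)\xi_{i+1}.$$

Multiply by $F_i(e)$ and sum over $1\le i\le r-1$. The terms in $\zeta$ telescope, leaving

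$$\zeta_0\ge F_r(e)\zeta_{r-1}+\sum_{i=1}^{r-1}\big[eF_i(e)-(2e+1)F_{i-1}(e)\big]\xi_i.$$

Each bracket is nonnegative, because $F_i(e)\ge eF_{i-1}(e)$ and $e^2\ge2e+1$. So $\zeta_0\ge eF_r(e)$, and we may take $w=w_1$. ∎

**Proof of Proposition 3.3.** Put $f=e_r+\varepsilon/2$, $n=s^f$ and $\rho=\theta/M$, so that $R=s^\rho$. Choose $\gamma>0$ small enough that

$$e:=\frac{f-\gamma}{1+\gamma}>e_r.$$

Let $C(\cdot\mid\cdot)$ denote conditional plain Kolmogorov complexity, with finite objects encoded as strings. We use three standard facts (Li and Vitányi, 2019, Chapter 2), all uniform in the condition $Z$.

- **(K1)** Fewer than $2^{\ell+1}$ strings $b$ have $C(b\mid Z)\le\ell$.
- **(K2)** If a fixed algorithm, given $Z$ and $k$ further bits, enumerates a set of at most $N$ strings containing $b$, then $C(b\mid Z)\le\log N+O(k+1)$.
- **(K3)** For strings of length $O(\log R)$, $C(b,b'\mid Z)=C(b\mid Z)+C(b'\mid b,Z)+O(\log\log R)$.

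*Step 1: The design.* Let $Z_0$ encode $M$ and $R$. In wave $i\le r-1$, do the following for every nonempty $J$ and every integer $0\le\ell\le2\log K$.

1. Form $\Omega_{J,\ell}=\{b\in[R]^J:C(b\mid Z_{i-1})\le\ell\}$.
2. Test $M$ independent $\pi_\ell$-samples of this set, where $\pi_\ell=\min\{1,n2^{-\ell}\}$.
3. For all powers of two $1\le V,m\le K^2$ with $\pi_\ell m\ge R^3$, compute the cover of Lemma A.2 for $T=S_J\cap\Omega_{J,\ell}$.

Let $Z_i$ list $Z_{i-1}$, the sets $\Omega_{J,\ell}$, the tests with their results, and the covers with their labels. In wave $r$, apply Lemma 1 to the list $\{a:C(a\mid Z_{r-1})\le\log n\}$.

By (K1), this list has at most $2n$ elements, and the expected number of tests is $O(n\log R)$. Abort if the number of tests would exceed $n\log^2R$. The design then uses $O(\nu n\log^3R)\le\nu s^{e_r+\varepsilon}$ units. With probability $1-o(1)$, it does not abort and all $O(\log^3R)$ covers satisfy Lemma A.2. Call such a run *good*. It remains to show that, for large $R$, the final list contains $S$ in every good run.

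*Step 2: What a wave reveals.* Fix a good run and $a\in S$. Put $k_i(J)=C(a_J\mid Z_i)/\log s$.

If $k_{i-1}(J)\le f$, then $a_J$ is tested in wave $i$, since it belongs to a set sampled at rate one. It is among at most $s$ positive tests on $J$. By (K2), for $1\le i\le r-1$,

$$k_{i-1}(J)\le f\quad\Longrightarrow\quad k_i(J)\le1+o(1).\tag{A.4}$$

Now let $1\le i\le r-2$, let $U$ be a set of arms disjoint from $J$, and put

$$y=\frac{C(a_J\mid a_U,Z_{i+1})}{\log s},\qquad\bar y=\sum_{l\in J}\frac{C(a_l\mid a_U,Z_{i+1})}{\log s}.$$

We claim that

$$k_i(J)\le f\ \text{ and }\ k_{i-1}(J)\le f+y-5\rho\quad\Longrightarrow\quad k_i(J)\le1+\bar y-y+\rho+o(1).\tag{A.5}$$

If $y\le5\rho$, this follows from (A.4), because $\bar y\ge y-o(1)$ by (K3). Otherwise consider the box

$$B=\prod_{l\in J}\big\{z\in[R]:C(z\mid a_U,Z_{i+1})\le C(a_l\mid a_U,Z_{i+1})\big\}.$$

It contains $a_J$, and $|B|\le2^Ms^{\bar y}$ by (K1). Let $\ell=C(a_J\mid Z_{i-1})$. Let $V$ be the least power of two that is at least $|B|$, and let $m$ be the greatest power of two that is at most $s^y/R$. Both $m$ and $n2^{-\ell}m$ are at least $R^4/2$, so $\pi_\ell m\ge R^3$. Hence wave $i$ produced a cover $\widehat T$ with labels $(J,\ell,V,m)$. Let $\Omega$ be the set $\Omega_{J,\ell}$ of that wave.

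Suppose that $a_J\notin\widehat T$. Since $k_i(J)\le f$, the point $a_J$ tested positive in wave $i+1$. By Lemma A.2, only $O(m)$ points of $(B\cap\Omega)\setminus\widehat T$ did so. The lemma holds for all boxes at once, so it does not matter that $B$ depends on later data.

These points can be enumerated from $a_U$ and $Z_{i+1}$, given $O(\log\log R)$ bits for the labels and for the thresholds defining $B$. The box itself is enumerated by running all sufficiently short programs in parallel. By (K2),

$$y\log s\le\log m+O(\log\log R)\le y\log s-\log R+O(\log\log R),$$

which is false for large $R$. Therefore $a_J\in\widehat T$. The cover is listed in $Z_i$ and has at most $4Vs/m=O(s^{1+\bar y-y+\rho})$ elements. Applying (K2) proves (A.5).

*Step 3: Passing to the limit.* Suppose that, for infinitely many $R$, some good run leaves a point $a\in S$ off the final list. Pass to a subsequence along which the finitely many bounded numbers $k_i(J)$ converge, with limits $\kappa_i(J)$. Then $\kappa_{r-1}([M])\ge f$.

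By (K3), $\kappa_i(J\cup\{l\})-\kappa_i(J)$ is the limit of $C(a_l\mid a_J,Z_i)/\log s$. It lies in $[0,\rho]$ and is nonincreasing in $J$. Thus $\kappa_i$ is monotone and submodular, with $\kappa_i(\emptyset)=0$. The limits of $y$ and $\bar y$ are

$$y=\kappa_{i+1}(U\cup J)-\kappa_{i+1}(U),\qquad\bar y=\sum_{l\in J}\big[\kappa_{i+1}(U\cup\{l\})-\kappa_{i+1}(U)\big].$$

The contrapositives of (A.4) and (A.5) give

$$\kappa_i(J)>1\quad\Longrightarrow\quad\kappa_{i-1}(J)\ge f,\tag{A.6}$$

$$1+\bar y-y+\rho<\kappa_i(J)<f\quad\Longrightarrow\quad\kappa_{i-1}(J)\ge f+y-5\rho.\tag{A.7}$$

*Step 4: Averaging over arms.* Let $H_i(j/M)$ be the mean of $\kappa_i(J)$ over sets of size $j$, and interpolate linearly. Each $H_i$ is concave, nondecreasing and $\theta$-Lipschitz, and $H_i(0)=0$.

Exchanging one element of $J$ changes $\kappa_i(J)$ by at most $\rho$. Revealing a uniformly random set of a given size one element at a time therefore gives a martingale with increments bounded by $\rho$. So the variance of $\kappa_i$ on such a set is at most $M\rho^2=\theta^2/M$.

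Fix $1\le i\le r-2$ and $u,v>0$ with $u+v\le1$. Draw disjoint uniformly random sets $U,J$ of sizes $\lfloor uM\rfloor$ and $\lfloor vM\rfloor$. By Chebyshev's inequality, with probability $1-O_{\theta,\gamma}(1/M)$ the four quantities

$$\kappa_{i-1}(J),\qquad\kappa_i(J),\qquad\kappa_{i+1}(U),\qquad\kappa_{i+1}(U\cup J)$$

are within $\gamma/8$ of $H_{i-1}(v)$, $H_i(v)$, $H_{i+1}(u)$ and $H_{i+1}(u+v)$ respectively.

The mean of $\bar y$ is $|J|/M$ times the right derivative of $H_{i+1}$ at $u$. Hence $\mathbb E\bar y\le vH_{i+1}(u)/u\le\theta$. Markov's inequality gives $\bar y\le\mathbb E\bar y+\gamma/8$ with probability at least $\gamma/(8\theta+\gamma)$.

Choose $M_0$, depending only on $\theta$ and $\gamma$, so that for $M\ge M_0$ these two events intersect and $\rho\le\gamma/8$. Apply (A.7) to a pair $(U,J)$ in the intersection. With $X,Y$ defined from $H_{i+1}$ as in Lemma A.3, we obtain

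$$1+\gamma+X\le H_i(v)\le f-\gamma\quad\Longrightarrow\quad H_{i-1}(v)\ge f-\gamma+Y.$$

In the same way, using $J$ alone, (A.6) shows for $1\le i\le r-1$ that $H_i(v)\ge1+\gamma$ implies $H_{i-1}(v)\ge f-\gamma$.

The functions $g_i=H_i/(1+\gamma)$ therefore satisfy the hypotheses of Lemma A.3 with $e>e_r\ge4$. Since $g_0(w)\le\theta w$, the lemma gives

$$\theta\ge eF_r(e)>e_rF_r(e_r)=\theta,$$

a contradiction.

So for large $R$ the final list contains $S$ in every good run. By Lemma 1, the recommendation is acceptable with probability $1-o(1)$. This proves the upper bound, and the lower bound is Proposition 3.1. ∎
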